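\documentclass[10pt, conference]{IEEEtran}
\usepackage{amsmath, amssymb}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}

\begin{document}

\title{On OR Many-Access Channels with\\ Linearly Many Active Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $N$ users share an OR channel, each being active independently with a fixed probability $0<p<1$ and then sending one of a fixed number $M$ of messages. The probability of any decoding error must vanish as $N\to\infty$. For $M=1$, time-sharing is known to be optimal. We show that it is suboptimal for every $p$ once $M$ is large enough. For $p\le 0.788$ and large $M$, $0.855\log_2 M$ channel uses per user suffice. Among codes in which each channel use is shared by at most two users, we find the exact leading constant as $M\to\infty$, for every $p$. For unrestricted codes we prove that $\ln(M+1)\approx 0.693\log_2(M+1)$ channel uses per user are necessary, however small $p$ is. We also identify the optimal leading constant, in the limit $p\to0$, with a zero-error quantity from extremal set theory, whose exact value we leave open.
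\end{abstract}

\section{Introduction}

When only a small fraction of a large user population has something to send, reserving channel uses for every user looks wasteful. Many-access information theory \cite{chen} asks how much of this waste can be avoided if every user has to be decoded correctly. Zhang and Huang \cite{zhang} studied the question for the OR channel, with $N$ users, $\Theta(N^\beta)$ of them active on average, and $\Theta(N^\gamma)$ messages each. For $0<\beta<1$ they showed that Bloom filters come within a constant factor of the counting bound. The optimal constant for activity recognition in that range has since been found in the group testing literature \cite{coja}.

The endpoint $\beta=1$ was set aside in \cite{zhang}. We treat it here, with a fixed activity probability $p$ and a fixed number $M$ of messages. For $M=1$, Aldridge \cite{aldridge} proved that one channel use per user is optimal, and a strong converse is given in \cite{bay}. For large $M$, the best bounds we know of are about $p\log_2M$ channel uses per user from counting, and about $\log_2M$ from time-sharing. Aldridge's theorem suggests that time-sharing should be optimal for all $M$.

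We show that it is not, and we limit how much can be saved. For large $M$, we construct codes which improve on time-sharing by a factor tending to an explicit $C(p)>1$, equal to $\log_2(9/4)$ for $p\le0.788$. Each channel use in these codes is shared by at most two users, and we prove that $C(p)$ is optimal under that restriction. Without the restriction, every code needs $\ln(M+1)$ channel uses per user. As $M\to\infty$, the ratio between the upper and lower bounds thus falls from $1/p$ to less than $1.24$, for every $p$.

Both directions come from one observation. Every local configuration of messages occurs somewhere in a large population, so a change in one user's message has to be visible whatever the others send. This is the cancellative property of extremal set theory \cite{holzman}, and it permits a sum rate above one bit per channel use \cite{tolhuizen}. Changes involving many users need only be visible with high probability, and there the inactive users help.

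Section \ref{sec:model} fixes the model, and Section \ref{sec:canc} develops the facts we need about cancellative systems. Section \ref{sec:pair} gives the construction and its matching converse. Section \ref{sec:general} deals with unrestricted codes.

\section{Preliminary of the Linear Regime}
\label{sec:model}

We identify a binary array of length $L$ with a subset of the positions $[L]=\{1,\dots,L\}$. The binary entropy function is written $h$ in nats and $h_2$ in bits.

Fix $0<p<1$ and $M\ge1$. The $N$ users have independent \emph{states}. A state is $0$ (inactive) with probability $1-p$, and is each of $1,\dots,M$ with probability $p/M$. A code assigns to user $j$ in state $m$ a word $x_j(m)\subseteq[L]$, with $x_j(0)=\emptyset$. The receiver sees the union of the transmitted words, and it errs unless it recovers all $N$ states. A user \emph{uses} a position if one of its words contains it. A code is \emph{pairwise} if each position is used by at most two users.

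\begin{defn}
The cost $\Omega(p,M)$ is the infimum of those $c$ for which there are codes of length $L\le cN$ with error probability tending to zero as $N\to\infty$. The cost $\Omega_2(p,M)$ is defined in the same way with pairwise codes.
\end{defn}

Random codes give the same costs, since the randomness can be fixed. The bounds mentioned in the introduction are
\begin{equation}
\label{eq:old}
\begin{split}
\max\{1,\,h_2(p)+p\log_2M\}&\le\Omega(p,M)\\
\le\Omega_2(p,M)&\le\lceil\log_2(M+1)\rceil .
\end{split}
\end{equation}
The lower bound $1$ follows from \cite{aldridge} by telling the receiver which message each user would send if active.

Deleting users from a code never increases the optimal error probability, because the receiver can simulate them.

\section{Preliminary of Cancellative Systems}
\label{sec:canc}

\begin{defn}
Nonempty families $\mathcal F_1,\dots,\mathcal F_m$ of subsets of $[\ell]$ form a \emph{cancellative system} if, for every $j$ and every union $U$ of one word from each of the other families, the map $x\mapsto x\setminus U$ is injective on $\mathcal F_j$. Its rate is $\ell^{-1}\sum_j\log_2|\mathcal F_j|$. We write $\sigma$ for the supremum of the rate over all cancellative systems, with $m$ and $\ell$ arbitrary.
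\end{defn}

For $m=2$ these are the cancellative pairs of Holzman and K\"orner \cite{holzman}. The standard example with rate above one is $\mathcal F_1=\mathcal F_2=\{\{1\},\{2\},\{3\}\}$. Its nine input pairs cannot all have different unions, but each input is determined by the union and the other input.

We need three properties. The first is Tolhuizen's construction \cite{tolhuizen}, restated so as to keep all cosets of the underlying linear code.

\begin{lem}
\label{lem:group}
({\bf Grouping property}) Let $k,Q$ be positive integers with $Q\le2^{-k-3}\binom{\ell}{k}$. There is a family $\mathcal A$ of at least $\frac14\binom{\ell}{k}$ $k$-subsets of $[\ell]$, partitioned into groups of size $Q$, such that $x\cup z\ne x'\cup z$ whenever $x\neq x'$ lie in the same group and $z\in\mathcal A\cup\{\emptyset\}$.
\end{lem}

\begin{lem}
\label{lem:count}
({\bf Counting property}) Every cancellative system satisfies
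\begin{equation}
\label{eq:e}
\prod_j|\mathcal F_j|\le e^{\ell}.
\end{equation}
If each position is used by at most two families, then for every $0<w\le2$,
\begin{equation}
\label{eq:w}
\prod_j\sum_{x\in\mathcal F_j}w^{|x|}\le(1+w/2)^{2\ell}.
\end{equation}
\end{lem}

\begin{lem}
\label{lem:reduce}
({\bf Reduction property}) Fix $p$, $M$, $c>0$ and $0<\epsilon<1/4$, and let $N$ be large enough. Consider any code of length $L\le cN$ with error probability $P_e\le1-\epsilon$. By deleting some positions and at most $4\epsilon N$ users, one can obtain a code with error probability at most $2P_e$, in which each user has $M+1$ distinct words and these families form a cancellative system.
\end{lem}

\noindent{\it Proof of Lemma \ref{lem:group}:} In a uniformly random $(k+1)\times\ell$ matrix over $\mathbb F_2$, any given $k$ columns are dependent with probability less than $1/2$. Fix a matrix in which at least half of the $k$-sets of columns are independent. Sort these sets by the sum of their columns, and cut each of the $2^{k+1}$ classes into groups of size $Q$. The remainders, which we discard, hold at most $2^{k+1}Q\le\frac14\binom{\ell}{k}$ sets.

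If $x\ne x'$ lie in one group, the columns in $x\triangle x'$ sum to zero. Hence $x\triangle x'$ is not contained in any independent set $z$, which means $x\cup z\neq x'\cup z$. $\Box$

\smallskip
\noindent{\it Proof of Lemma \ref{lem:count}:} We prove (\ref{eq:e}) by induction on $\ell$, the case $\ell=0$ being trivial. Suppose that it holds for $\ell-1$ and that $\prod_j|\mathcal F_j|>e^\ell$. Draw $X_j\in\mathcal F_j$ uniformly and independently, and put $Y=\bigcup_jX_j$ and $U_j=\bigcup_{l\ne j}X_l$.

Fix a position $i$ and let $r_j=\Pr[i\in X_j]$. Let $P_0(i)$ and $P_1(i)$ be the probabilities that $i$ lies in none and in exactly one of the $X_j$. If $P_0(i)>0$, the words avoiding $i$ form a cancellative system on $\ell-1$ positions. So $P_0(i)<1/e$ in any case. If $r_j>0$, keep in $\mathcal F_j$ only the words containing $i$, and then erase $i$ from all words. The words of each family stay distinct and the system stays cancellative, because $i$ is now constant for family $j$ and always covered for the others. So $r_j<1/e$.

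The ratio of $r/(1-r)$ to $-\ln(1-r)$ increases with $r$, and is below $1.27$ at $r=1/e$. Therefore
\begin{align*}
P_1(i)&=P_0(i)\sum_j\frac{r_j}{1-r_j}\\
&\le1.27\,P_0(i)\ln\frac1{P_0(i)}\le\frac{1.27}{e}.
\end{align*}

A word $x\in\mathcal F_j$ contained in $Y$ is determined by $x\setminus U_j$, which is a subset of $X_j\setminus U_j$. Thus at most $\prod_j2^{|X_j\setminus U_j|}$ tuples have union $Y$. In nats,
\begin{align*}
\sum_j\ln|\mathcal F_j|&=H(Y)+H(X_1,\dots,X_m\mid Y)\\
&\le\sum_i\big[h(P_0(i))+P_1(i)\ln2\big]\\
&\le(0.658+0.324)\,\ell<\ell .
\end{align*}
This contradiction proves (\ref{eq:e}).

We turn to (\ref{eq:w}). After adding two dummy families $\{\emptyset\}$, assign each position to exactly two families, including all that use it. Give each word a weight, which is a product of one factor for each position assigned to its family. Initially the factor is $1$ if the word avoids the position and $w$ if it contains it. Let $Z_j$ be the total weight of $\mathcal F_j$, so that $\prod_jZ_j$ starts as the left side of (\ref{eq:w}).

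We visit the positions one at a time, and replace the factors of the current position in one of two ways:
\begin{itemize}
\item[(a)] In both families, the factor becomes $1$ for avoiding and $0$ for containing.
\item[(b)] The factor for containing becomes $1$. The factor for avoiding becomes $\alpha$ in the first family and $1-\alpha$ in the second, for some $\alpha\in[0,1]$.
\end{itemize}
We claim that some replacement divides $\prod_jZ_j$ by at most $(1+w/2)^2$.

Before the step, the two affected totals have product $(A_0+wA_1)(B_0+wB_1)$, with all $A_0,A_1,B_0,B_1\ge0$. Option (a) turns it into $A_0B_0$, and option (b) into $(\alpha A_0+A_1)((1-\alpha)B_0+B_1)$. By continuity, scaling and symmetry, we may take $A_0=B_0=1$ and $A_1=s\ge B_1=t$. With $y=s+t$, the old product is at most $(1+wy/2)^2$.
\begin{itemize}
\item If $y\le1$, option (a) suffices.
\item If $y>1$ and $s-t\le1$, take $\alpha=(1-s+t)/2$. The new product is $(1+y)^2/4$. This suffices since $(2+w)(1+y)-2(2+wy)=(2-w)(y-1)\ge0$.
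\item If $s-t>1$, take $\alpha=0$ and put $z=1/(1+t)$. The ratio of the old product to the new one is
\begin{align*}
\frac{1+ws}{s}\cdot\frac{1+wt}{1+t}&\le(w+z)\big(w+(1-w)z\big)\\
&\le\big(w+(1-w/2)z\big)^2,
\end{align*}
which is at most $(1+w/2)^2$ as $z\le1$.
\end{itemize}

It remains to show that $\prod_jZ_j\le1$ after the last step. All $Z_j$ are still positive. Draw the $X_j$ independently with probabilities proportional to the final weights, and define $U_j$ as before. Then $\ln Z_j$ is $H(X_j)$ plus the mean log-weight of $X_j$. By the cancellative property,
\begin{align*}
H(X_j)&=H(X_j\setminus U_j\mid U_j)\\
&\le\sum_i\Pr[i\notin U_j]\,h(\Pr[i\notin X_j]).
\end{align*}
Sum over $j$ and collect the terms belonging to each position. A position of kind (a) contributes zero. For a position of kind (b), let $u$ and $v$ be the probabilities that its first and second family avoid it. It contributes
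\[
v\,h(u)+u\,h(v)+u\ln\alpha+v\ln(1-\alpha),
\]
with $0\ln0=0$. This equals $\sum_{k=1}^4\pi_k\ln(\pi'_k/\pi_k)$ for
\begin{align*}
\pi&=\big(uv,\ u(1-v),\ uv,\ (1-u)v\big),\\
\pi'&=\big(\alpha v,\ \alpha u,\ (1-\alpha)u,\ (1-\alpha)v\big).
\end{align*}
Both vectors have sum $u+v$, so the contribution is at most zero by the log-sum inequality. Hence $\sum_j\ln Z_j\le0$. $\Box$

\smallskip
\noindent{\it Proof of Lemma \ref{lem:reduce}:} Every state has probability at least $\theta=\min\{1-p,p/M\}$. Mark each user independently with probability $\epsilon$. Say that a position \emph{survives} if no marked user transmits a word containing it. A position $i$ used by $d_i$ users survives with probability at most $(1-\epsilon\theta)^{d_i}$. So the sum of $d_i^2$ over the surviving positions has mean at most $KN$, where
\[
K=c\max_{d\ge0}d^2(1-\epsilon\theta)^d .
\]
For large $N$, with probability at least $1-\epsilon/2$, this sum is at most $4KN/\epsilon$ and at most $2\epsilon N$ users are marked. We can therefore fix the marked users and their states so that both bounds hold and the conditional error probability is at most
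\[
P_e/(1-\epsilon/2)\le\min\{2P_e,\,1-\epsilon/2\}.
\]
Delete the marked users, together with the positions they cover, whose outputs are now constant.

Call two users neighbors if they use a common surviving position. At most $\epsilon N$ users have more than $D=\lceil4K/\epsilon^2\rceil$ neighbors. Delete them as well.

Call a remaining user \emph{bad} if, for some states of its neighbors, two of its own states give the same output. Suppose that at least $\epsilon N$ users are bad. Select $\epsilon N/(D^2+1)$ or more of them with disjoint closed neighborhoods, and reveal the states of all unselected users to the receiver. The selected users use disjoint sets of positions, so the optimal conditional success probability is a product with one factor for each of them. Independently for each selected user, with probability at least $\theta^D$ its neighbors take states which witness its badness, and its factor is then at most $1-\theta$. The success probability is thus at most
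\[
(1-\theta^{D+1})^{\epsilon N/(D^2+1)},
\]
which is below $\epsilon/2$ for large $N$, a contradiction.

So fewer than $\epsilon N$ users are bad. Deleting them amounts to making them inactive, which creates no new bad user. The remaining code has the required properties. $\Box$

\smallskip
Two copies of one group from Lemma \ref{lem:group} form a cancellative pair. Taking $k/\ell\to1/3$ and using (\ref{eq:e}), we get
\begin{equation}
\label{eq:sigma}
1.169<\log_2(9/4)\le\sigma\le\log_2e<1.443 .
\end{equation}

The entropy bound on $H(X_j)$ and the deletion of positions by induction are the tools used for two families in \cite{holzman} and \cite{janzer}, where the bounds $2.3264^\ell$ and $2.2682^\ell$ were obtained. For a single cancellative family, the sharp exponential upper bound is due to Frankl and F\"uredi \cite{frankl}. At $w=1$, (\ref{eq:w}) contains the sharp bound $(9/4)^\ell$ for two families. That special case is a well-known problem which may have been settled independently, and we claim no priority for it. We need the weighted form with arbitrarily many families. The selection of well-separated users in Lemma \ref{lem:reduce} follows the treatment of disguised items in \cite{coja,bay}.

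\section{Time-Sharing Revisited}
\label{sec:pair}

Define
\begin{align*}
F(\rho)&=2h_2(\rho)-2\rho,\\
G(\rho)&=2(1-p)h_2(\rho)+p\,h_2\big((1-\rho)^2\big),\\
C(p)&=\max_{1/4\le\rho\le1/2}\min\{F(\rho),G(\rho)\}.
\end{align*}
Here $\rho$ is the density of ones in a user's words. The term $F$ comes from the cancellative property, and $G$ comes from the entropy of the output. Our first result determines the cost of pairwise codes.

\begin{prop}
\label{prop:pair}
For every $0<p<1$,
\[
\lim_{M\to\infty}\frac{\Omega_2(p,M)}{\log_2M}=\frac1{C(p)} .
\]
Moreover $C(p)>1$, and $C(p)=\log_2(9/4)$ for $p\le0.788$.
\end{prop}

\noindent{\it Proof:} The function $F$ is concave, with maximum $F(1/3)=\log_2(9/4)$, and $F\ge1$ on $[1/4,1/2]$. Also
\begin{equation}
\label{eq:diff}
F(\rho)-G(\rho)=p\big[2h_2(\rho)-h_2((1-\rho)^2)\big]-2\rho .
\end{equation}
At $\rho=1/3$ the bracket is $0.8455\ldots$, so (\ref{eq:diff}) is negative for $p\le0.788$, and then $C(p)=F(1/3)$. Evaluating at $\rho_0=1-1/\sqrt2$ gives
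\begin{equation}
\label{eq:Clow}
C(p)\ge\min\{1.159,\ 1+0.744(1-p)\}>1 .
\end{equation}

\emph{Construction.} Let $\rho$ attain $C(p)$, and fix $0<\epsilon<1/10$. Put
\[
R=C(p)-6\epsilon,\quad n=\lceil1/\epsilon\rceil,\quad \zeta=\epsilon^2/(8n).
\]
Choose an even $\Delta$ with $3/\sqrt\Delta\le\epsilon/2$ and $e^{-2\epsilon^2\Delta}\le\zeta/2$. Then let $\ell$ be a large enough integer, and finally let $N\to\infty$.

By Friedman's theorem \cite{friedman}, for all large $N$ there is a $\Delta$-regular simple graph on the $N$ users with second eigenvalue at most $3\sqrt\Delta$. By the expander mixing lemma \cite{alon}, a nonempty set $S$ of users induces average degree at most $\Delta|S|/N+3\sqrt\Delta$. Hence
\begin{equation}
\label{eq:expand}
\begin{gathered}
\text{if $S\ne\emptyset$ induces minimum degree}\ge\epsilon\Delta,\\
\text{then } |S|\ge\epsilon N/2 .
\end{gathered}
\end{equation}

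Apply Lemma \ref{lem:group} with $k=\lfloor\rho\ell\rfloor$ and $Q=2^{\lfloor\ell R/2\rfloor}$. This is allowed for large $\ell$ because $R<F(\rho)$. Take a Reed--Solomon code over $\mathbb F_Q$ of length $\Delta$ and dimension $\lceil(1-\epsilon)\Delta\rceil$, whose minimum distance exceeds $\epsilon\Delta$. A message is a sequence $(m_1,\dots,m_n)$ of its codewords, and we set $m_{n+1}=0$. Each user indexes the coordinates of these codewords by its $\Delta$ edges.

Each user has one private position, in which it sends a one when active. There are then $n+1$ \emph{stages}. In each stage, every edge has its own \emph{block} of $\ell$ positions, used only by its two endpoints. For each user, incident edge $f$, stage $t$ and prefix $(m_1,\dots,m_{t-1})$, draw an independent \emph{table}. A table consists of a uniformly random group of $\mathcal A$ and a uniformly random bijection from $\mathbb F_Q$ to that group. In the block of $f$ at stage $t$, an active user sends the entry indexed by the $f$-coordinate of $m_t$, from the table of its current prefix. Each such word is uniform on $\mathcal A$.

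The code is pairwise. It has $1+(n+1)\ell\Delta/2$ positions per user, and carries at least $n(1-\epsilon)\Delta\lfloor\ell R/2\rfloor$ bits per active user. Given a large $M$, take the least $\ell$ for which this is at least $\log_2M$, and keep any $M$ of the messages. As $M\to\infty$,
\begin{equation}
\label{eq:length}
\frac{L}{N\log_2M}\to\frac{1+1/n}{(1-\epsilon)R}.
\end{equation}

The receiver reads the active set from the private positions, and looks for a unique assignment of messages which explains the output. For an incorrect assignment, let $S_t$ be the set of users whose first $t$ message parts are not all correct. Thus $S_1\subseteq\dots\subseteq S_n\ne\emptyset$.

\emph{Errors involving few users.} Suppose that an incorrect assignment explains the output, and let $t$ be least with $S_t\ne\emptyset$. At stage $t$, all users have the same tables under the two assignments. A user in $S_t$ changes its word, within one group, on more than $\epsilon\Delta$ edges. By Lemma \ref{lem:group}, the other endpoint of each such edge must change its word too, and so belongs to $S_t$. By (\ref{eq:expand}), $|S_n|\ge\epsilon N/2$. This holds for every choice of tables.

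\emph{Errors involving many users.} Put $\eta=h_2((1-\rho)^2)$. Call a block \emph{atypical} if both of its users are active and its output $Y$ has $\binom{\ell}{|Y|}<2^{\ell(\eta-\epsilon)}$. For two independent uniform $k$-sets, $|Y|/\ell\to1-(1-\rho)^2$ in probability. Drawing both from $\mathcal A$ multiplies probabilities by at most $16$. So the probability that a block is atypical tends to zero with $\ell$.

Call a user \emph{exceptional} if it has more than $(p+\epsilon)\Delta$ active neighbors or has an atypical block. For large $\ell$ this has probability at most $\zeta$, by Hoeffding's inequality and a union bound. The state and tables of one user affect the status of at most $\Delta+1$ users. By the bounded differences inequality, at most $2\zeta N$ users are exceptional, except with probability exponentially small in $N$.

Condition on the true states and on all tables of the true prefixes, and assume that at most $2\zeta N$ users are exceptional. Fix an incorrect assignment. At stage $t+1$, its words for the users in $S_t$ come from tables of false prefixes. These \emph{fresh} words are independent and uniform on $\mathcal A$, and all its other words are fixed by the conditioning. For large $\ell$, the probability that the assignment reproduces the output $Y$ of a block is bounded as follows.
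\begin{itemize}
\item With one fresh word and an inactive partner, it is at most $1/|\mathcal A|\le2^{-\ell(h_2(\rho)-\epsilon)}$.
\item With one fresh word and a fixed word of an active partner, it is at most $2^k/|\mathcal A|\le2^{-\ell(\eta/2-\epsilon)}$, since $F(\rho)\ge1\ge\eta$.
\item With two fresh words in a block that is not atypical, it is at most $16/\binom{\ell}{|Y|}\le2^{-2\ell(\eta/2-\epsilon)}$. Here we use that the union of two uniform $k$-sets is uniform given its size.
\end{itemize}
Each non-exceptional user in $S_t$ therefore contributes, at stage $t+1$, an exponent of at least $\ell\Delta$ times
\[
(1-p-\epsilon)h_2(\rho)+(p+\epsilon)\frac{\eta}{2}-\epsilon\ \ge\ \frac{G(\rho)}2-2\epsilon .
\]
With $s=\sum_{t=1}^n|S_t|$, the assignment explains the output with probability at most
\[
2^{-\ell\Delta(G(\rho)/2-2\epsilon)(s-2n\zeta N)} .
\]

There are at most $(n+1)^N$ chains $S_1\subseteq\dots\subseteq S_n$, and each arises from at most $Q^{\Delta s}\le2^{\ell\Delta sR/2}$ assignments. We have $R/2\le G(\rho)/2-3\epsilon$ and $G(\rho)\le2$, and only $s\ge\epsilon N/2$ need be considered. Each chain thus contributes at most $2^{-\ell\Delta(\epsilon s-2n\zeta N)}$, and the union bound is at most
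\[
(n+1)^N\,2^{-\ell\Delta\epsilon^2N/4}.
\]
For large $\ell$ this is exponentially small in $N$. Letting $\epsilon\to0$ in (\ref{eq:length}) proves achievability.

\emph{Converse.} Fix $M\geq2$, and take pairwise codes with $L\le cN$ and vanishing error probability. Lemma \ref{lem:reduce} gives cancellative pairwise codes with $N'\ge(1-4\epsilon)N$ users, $L'\le L$ positions and vanishing error probability. Put $R'=N'\log_2M/L'$. It suffices to prove $R'\le C(p)+o(1)$ as $N\to\infty$, since then $c\ge(1-4\epsilon)\log_2M/C(p)$ for every small $\epsilon$.

Let $a_i$ and $b_i$ be the probabilities that the two users of position $i$ send a one there when active, taking zero for a missing user. Let $\mu$ be the average of $(a_i+b_i)/2$ over the positions. In (\ref{eq:w}), drop the empty words and apply Jensen's inequality to get
\[
R'+2\mu\log_2w\le2\log_2(1+w/2).
\]
For $0<\rho\le1/2$, the choice $w=2\rho/(1-\rho)$ turns this into
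\begin{equation}
\label{eq:tanF}
R'\le F(\rho)+F'(\rho)(\mu-\rho).
\end{equation}

Given the active set, the states have entropy $pN'\log_2M$, and the output at position $i$ has entropy $p\,g(a_i,b_i)$, where
\[
g(a,b)=(1-p)[h_2(a)+h_2(b)]+p\,h_2\big((1-a)(1-b)\big).
\]
Since $L'\ge N'\ln2$ by (\ref{eq:e}), Fano's inequality shows that $R'$ is at most the average of $g(a_i,b_i)$, plus $o(1)$.

We now bound $g$ by a tangent plane. For $\rho_0\le\rho\le1/2$, put $\tau=h_2'((1-\rho)^2)\ge0$, so that
\[
G'(\rho)=2(1-p)h_2'(\rho)-2p(1-\rho)\tau .
\]
This is positive at $\rho_0$ and negative at $1/2$. Let $\rho_1$ be its first zero in between, and let $\rho\in[\rho_0,\rho_1]$. Then $G'(\rho)\ge0$ and $h_2'(\rho)\le2$, which give $p\tau\le4(1-p)$. Write $u=(a+b)/2-\rho$. From $h_2''\le-4$ and $(1-a)(1-b)\le(1-\rho-u)^2$ we obtain
\begin{align*}
h_2(a)+h_2(b)&\le2h_2(\rho)+2h_2'(\rho)u-4u^2,\\
h_2\big((1-a)(1-b)\big)&\le h_2\big((1-\rho)^2\big)\\
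&\qquad+\tau\big[u^2-2(1-\rho)u\big].
\end{align*}
The terms in $u^2$ have a nonpositive total coefficient in $g$. Averaging over positions yields
\begin{equation}
\label{eq:tanG}
R'\le G(\rho)+G'(\rho)(\mu-\rho)+o(1).
\end{equation}

Suppose first that $\rho_1\ge1/3$, and let $\rho$ be the point of $[1/3,\rho_1]$ nearest to $\mu$. On this interval $F'\le0\le G'$, with $F'(1/3)=0$ and $G'(\rho_1)=0$. The linear terms in (\ref{eq:tanF}) and (\ref{eq:tanG}) are therefore both nonpositive, and $R'\le C(p)+o(1)$.

Suppose instead that $\rho_1<1/3$. Then $G'(\rho_1)=0$ gives $(1-p)/p\le2^{-1/2}\log_2(5/4)$, so $p>0.81$. On $[\rho_0,1/3]$, (\ref{eq:diff}) is then at least $0.81(2h_2(\rho)-1)-2\rho$. This concave function exceeds $0.01$ at both endpoints, so $G(\rho_1)\le F(\rho_1)$. Taking $\rho=\rho_1$ in (\ref{eq:tanG}) again gives $R'\le C(p)+o(1)$. $\Box$

\smallskip
The exclusion of small error patterns is the distance argument for expander codes \cite{sipser}, and the treatment of large ones is the usual union bound for random tree codes. The two are made compatible by letting the group depend on the message prefix. At the first wrong stage the true and false words share a group, which gives zero-error protection. At later stages the false word ranges over all of $\mathcal A$, so blocks with an inactive partner supply redundancy at no cost in rate. We do not claim an efficient decoder.

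The error probability of the construction is exponentially small in $N$, so the code can be repeated $O(\log N)$ times. It therefore also achieves $L\le(1+o(1))N\log_2M/C(p)$ when $M=\Theta(N^\gamma)$ with $\gamma>0$. Our converses, in contrast, are proved for fixed $M$ only.

\section{Unrestricted Codes}
\label{sec:general}

We now allow any number of users per position. The first bound does not depend on $p$.

\begin{prop}
\label{prop:lower}
For every $0<p<1$ and every fixed $M\ge1$,
\[
\Omega(p,M)\ge\frac{\log_2(M+1)}{\sigma}\ge\ln(M+1).
\]
If $L\le cN$ with a constant $c<\log_2(M+1)/\sigma$, the error probability tends to one. In addition, $\Omega(p,2)=\Omega(p,3)=2$.
\end{prop}

\noindent{\it Proof:} Suppose that the error probability is at most $1-\epsilon$ along a subsequence. We may take $\epsilon$ arbitrarily small. Lemma \ref{lem:reduce} gives $(1-4\epsilon)\log_2(M+1)\le\sigma c$. Together with (\ref{eq:sigma}), this proves the first two statements.

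For the last, consider a cancellative system of $m$ families, each containing $\emptyset$ and at least two other words. We show $\ell\ge2m$ by induction on $m$. If some word has two or more positions, delete those positions and the family of that word. The other families keep their sizes and remain cancellative, so induction applies. Otherwise all nonempty words are singletons. No two families contain the same singleton, since it would be confusable with $\emptyset$. Again $\ell\ge2m$. Lemma \ref{lem:reduce} and (\ref{eq:old}) finish the proof. $\Box$

\smallskip
So time-sharing is optimal up to $M=3$, and suboptimal for all large $M$. Combining Prop.~\ref{prop:pair}, Prop.~\ref{prop:lower} and (\ref{eq:old}), as $M\to\infty$,
\[
\max\{p,\ln2\}\le\frac{\Omega(p,M)}{\log_2M}\le\frac1{C(p)}+o(1).
\]
For $p\le0.788$ we have $1/C(p)<0.855$, which is less than $1.24\ln2$. For larger $p$, (\ref{eq:Clow}) gives $1/C(p)<1.1\,p$.

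The next result shows that the constant $\sigma$ in Prop.~\ref{prop:lower} is the right one when $p$ is small.

\begin{prop}
\label{prop:lift}
We have
\[
\lim_{p\to0}\ \limsup_{M\to\infty}\frac{\Omega(p,M)}{\log_2M}=\frac1\sigma ,
\]
and the same holds with $\liminf$ in place of $\limsup$.
\end{prop}

\noindent{\it Proof:} The lower bound is Prop.~\ref{prop:lower}. For the upper bound, fix $0<\epsilon<1$ and a cancellative system of $m$ families on $\ell$ positions, with rate at least $\sigma-\epsilon$. Concatenating cancellative systems on disjoint sets of positions preserves the property. Concatenate $r$ copies of each of the $m$ cyclic shifts of the families. This gives a system on $rm\ell$ positions, in which each of the $m$ families has at least $Q=2^{\lfloor r\ell(\sigma-\epsilon)\rfloor}$ words.

Let $\Delta=\lceil4/\epsilon\rceil$ and $\alpha=1/(12em^22^\Delta)$. We may assume that $m$ divides $N$, by designing for a few extra users and then deleting them. Take $\Delta$ independent uniformly random partitions of the users into cells of size $m$. Call a nonempty set $S$ \emph{closed} if each of its members shares a cell with another member in at least four partitions.

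Fix $S$ with $|S|=s\le\alpha N$, and expose the cells of its members one at a time, in each partition. Each of these $\Delta s$ exposures hits a cell already holding a member of $S$ with conditional probability at most $2ms/N$. A closed set needs at least $2s$ such hits. The expected number of closed sets of size at most $\alpha N$ is thus at most
\[
\sum_{1\le s\le\alpha N}\Big(\frac{eN}{s}\Big)^s2^{\Delta s}\Big(\frac{2ms}{N}\Big)^{2s}\le\sum_{s\ge1}3^{-s}<1 .
\]
Fix partitions with no such set.

Give each user one private position to signal activity, and give each cell its own copy of the concatenated system. An active user encodes its message with a Reed--Solomon code over $\mathbb F_Q$ of length $\Delta$, dimension $\Delta-3$ and distance four. It sends one symbol in each of its $\Delta$ cells, as a word of its family there.

Suppose that two different state vectors give the same output. They have the same active set. A user on which they differ changes its word in at least four cells. By the cancellative property, another user must change its word in each of those cells. Inactive users cause no difficulty here, since adding words to both unions preserves their equality. The users on which the two vectors differ therefore form a closed set, so more than $\alpha N$ users are active. For $p<\alpha$ this has vanishing probability.

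The code has $1+\Delta r\ell$ positions per user and carries $(\Delta-3)\lfloor r\ell(\sigma-\epsilon)\rfloor$ bits. Since $\alpha$ does not depend on $r$, we may let $r$ grow with $M$. For every $p<\alpha$,
\[
\limsup_{M\to\infty}\frac{\Omega(p,M)}{\log_2M}\le\frac1{(1-\epsilon)(\sigma-\epsilon)} .
\]
As $\epsilon$ is arbitrary, the result follows. $\Box$

\smallskip
We have not determined $\sigma$ beyond (\ref{eq:sigma}), and we conjecture that $\sigma=\log_2(9/4)$. By Prop.~\ref{prop:lower}, this would make the codes of Section \ref{sec:pair} asymptotically optimal among all codes for $p\le0.788$. By Prop.~\ref{prop:lift}, any counterexample would give shorter codes for small $p$, and by (\ref{eq:w}) it would need a position shared by three or more families. The least $M$ for which time-sharing is suboptimal also remains unknown.

\end{document}
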